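# A Direct Soundness and Completeness Proof for the Cyclic System BT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dekker, Kloibhofer, Marti and Venema introduced the cyclic proof system BT for the modal μ-calculus, in which formulas carry tuples of binary strings. They proved it sound and complete by combining a determinization of parity automata with the completeness and regularity theorems for Niwiński–Walukiewicz tableaux. We prove the same theorem, for BT and its infinitary version and for all formulas, guarded or not, without either ingredient. The idea is to read annotations as binary fractions. Along a ν-thread, at a suitably chosen position, the fraction eventually decreases only when the digit 1 is deleted, and this forces the success condition of BT. Our only substantial prerequisite is the standard game semantics of the logic.

**Keywords:** modal mu-calculus · cyclic proofs · annotated sequents · completeness

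## 1 Introduction

**Derivation systems.** Cut-free proofs in the modal μ-calculus [9] may unfold fixpoints forever. In the tableaux of Niwiński and Walukiewicz [12], an infinite branch is acceptable if some formula can be followed along it in such a way that a greatest fixpoint dominates. Annotated calculi replace this requirement by a condition on labels attached to the formulas. In the system BT of Dekker, Kloibhofer, Marti and Venema [1] the labels are tuples of binary strings. The main theorem of [1] says that BT and its infinitary version BT$^\infty$ prove exactly the valid sequents.

**The route through automata.** The proof in [1] determinizes Büchi automata, extends the construction to parity automata, and applies it to an automaton that recognizes acceptable tableau branches. It then matches the resulting runs with branches of annotated derivations. Soundness, completeness and regularity of tableaux are quoted from [12], and their extension to unguarded formulas from [5, 16]. Finally, regular proofs are folded into cyclic ones.

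**Our contribution.** We prove the theorem for the same calculi, working with their derivations throughout.

1. We relate annotations to ν-threads by two short lemmas about binary fractions. These replace both determinization proofs, the tracking automaton and the translation between runs and branches.
2. We close a branch once the same good set of rule instances has been seen twice in succession. This yields cyclic proofs without a regularity theorem.
3. We build a countermodel directly when no such proof exists. Hence no completeness theorem is quoted, and no determinacy theorem for a proof-search game is needed.

A reader willing to quote the tableau theorem, as [1] does, needs only Sections 3 and 4.1 and the routine addition and erasure of annotations.

**Related work.** The closest work is [1], and we know of no proof of its theorem that avoids automata. For the earlier calculi with names, Jungteerapanich [7] and Stirling [14] argue semantically. Annotated systems are developed further in Kloibhofer's thesis [8].

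Several of our ingredients are borrowed. Lemma 3 adapts the leftmost-branch argument of [1], a type of argument familiar from Muller–Schupp trees and profile trees [11, 4]. The countermodel follows the pattern of [12]; for the treatment of unguarded formulas compare [5, 16]. Our stopping rule is a variant of McNaughton's scores for Muller games [10, 3], and it serves a purpose similar to the unfoldings of cyclic proofs in [13, 6]. To our knowledge, the monotonicity argument of Lemma 2 and this use of the stopping rule are new.

**Overview of paper.** Section 2 recalls the logic and the calculi. Section 3 shows that an infinite path is successful exactly if it carries a ν-thread. Section 4 proves the theorem.

## 2 Preliminaries

**Binary strings.** We write $\sqsubseteq$ for the prefix order, $\sqsubset$ for its strict part and $<$ for the lexicographic order. The *value* of $t=b_1\cdots b_n$ is

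$$[t]=\sum_{i=1}^n b_i2^{-i}.$$

Appending a 0 keeps the value, appending a 1 raises it, and deleting a 0 does not lower it. On a prefix-free set of strings, $s<t$ holds iff $[s]<[t]$.

**Modal μ-calculus.** Formulas are built from literals $p,\bar p$ and constants $\bot,\top$ by $\lor,\land,\Diamond,\Box,\mu,\nu$. Bound variables occur only positively, and substitutions are capture-free. The *unfolding* of a fixpoint formula $\xi=\eta x.\varphi$ is $\varphi[\xi/x]$.

Fix a finite non-empty set $\Phi$ of formulas. Its closure under direct Boolean and modal subformulas and under unfolding is finite, say of size $N$. As in [1], fix *priorities* $\Omega(\xi)\in\omega$ for the fixpoint formulas of the closure. They are even exactly for the ν-formulas, and $\Omega(\xi)<\Omega(\xi')$ whenever $\xi$ is a proper subformula of $\xi'$ with the same closure. Let $m$ be the largest even priority, or 0 if there is none.

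The *evaluation game* on a Kripke model is played on pairs $(\varphi,w)$ of a formula of the closure and a world. Verifier chooses a disjunct at $\lor$ and a successor world at $\Diamond$. Falsifier chooses at $\land$ and $\Box$. Fixpoint formulas are unfolded. At a literal or constant, Verifier wins iff it is true, and a player who cannot choose a successor loses. An infinite play contains infinitely many unfoldings, and Verifier wins it iff the least priority unfolded infinitely often is even.

**Fact** (game semantics [15, 2, 17]). *A formula $\varphi$ is false at $w$ iff Falsifier has a winning strategy from $(\varphi,w)$. He has a single positional strategy that wins from all such pairs.*

**The rules of BT.** The following definitions are those of [1]. The *positions* are $0,2,\dots,m$. An *annotation* is a tuple $\sigma=(s_0,s_2,\dots,s_m)$ of binary strings, and $s_k$ is its *$k$-string*. Annotations are ordered lexicographically. A *sequent* is a finite set of annotated formulas $\varphi^\sigma$ with $\varphi$ in the closure. In $\Phi^\epsilon$ all strings are empty. A string *occurs at position $k$* in a sequent if it is a prefix of one of the sequent's $k$-strings.

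The axioms are the sequents $p^\sigma,\bar p^\tau,\Gamma$ and $\top^\sigma,\Gamma$. The *logical rules* are

$$
\mathsf R_\lor\ \frac{\varphi^\sigma,\psi^\sigma,\Gamma}{(\varphi\lor\psi)^\sigma,\Gamma}
\qquad
\mathsf R_\land\ \frac{\varphi^\sigma,\Gamma\qquad\psi^\sigma,\Gamma}{(\varphi\land\psi)^\sigma,\Gamma}
\qquad
\mathsf R_\Box\ \frac{\varphi^\sigma,\Gamma}{\Box\varphi^\sigma,\Diamond\Gamma,\Delta}
$$

$$
\mathsf R_\mu\ \frac{\varphi[\mu x.\varphi/x]^{\sigma\upharpoonright k},\ \Gamma}{\mu x.\varphi^\sigma,\ \Gamma}
\qquad
\mathsf R_\nu\ \frac{\varphi[\nu x.\varphi/x]^{(\sigma\upharpoonright k)\cdot1_k},\ \Gamma^{\cdot0_k}}{\nu x.\varphi^\sigma,\ \Gamma}
$$

Here $k$ is the priority of the principal formula, and $\cdot b_k$ appends the digit $b$ at position $k$. The annotation $\sigma\upharpoonright k$ arises from $\sigma$ by *resetting* each position $j>k$ to the shortest string in $0^*$ that is not a proper prefix of a $j$-string of the conclusion. This string is the "minimal leaf" of [1].

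Two further rules manage the annotations.

- $\mathsf{Resolve}$ has conclusion $\varphi^\sigma,\varphi^\tau,\Gamma$ and premise $\varphi^\sigma,\Gamma$, where $\sigma>\tau$.
- $\mathsf{Compress}_k^{rb}$, for a string $r$ and a digit $b$, applies if $r$ occurs at position $k$ and every $k$-string extending $r$ extends $rb$. For $b=1$ it also requires that $r$ contain a 1. The premise is obtained by replacing each $k$-string $rbt$ with $rt$.

$\mathsf{Resolve}$ takes precedence over $\mathsf{Compress}$, and both take precedence over all other rules. A sequent is *reduced* if neither applies.

**Non-wellfounded proofs.** A pair $(k,s)$ is *preserved* on a set of nodes if $s$ occurs at position $k$ in all their sequents and none of them applies $\mathsf{Compress}_k^{rb}$ with $r\sqsubset s$. The pair *progresses* at a node that applies $\mathsf{Compress}_k^{u1}$ with $u\in s0^*$. A set of nodes is *good* if some pair is preserved on it and progresses at one of its members. An infinite branch is *successful* if some pair is preserved on a tail of it and progresses infinitely often.

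A *BT$^\infty$ proof* is a possibly infinite derivation whose leaves are axioms and whose infinite branches are successful.

A *BT proof* is a finite derivation that may also use a discharge rule $\mathsf D$, whose premise equals its conclusion. A leaf $l$ may be discharged by a $\mathsf D$-node $c(l)$ with the same sequent, provided that $c(l)$ and its child are proper ancestors of $l$. Add a back edge from $l$ to $c(l)$. The requirement is that every strongly connected set in the resulting graph be good. As intended in [1], a non-empty set is *strongly connected* if any two of its nodes, equal or not, are joined by a non-empty directed walk inside the set.

## 3 Threads and annotations

### 3.1 Paths and threads

An *instance* is an application of an axiom or a rule other than $\mathsf D$, including its conclusion and premises, that respects the order of precedence. Goodness makes sense for sets of instances as well. A *path* is a finite or infinite sequence $\Gamma_0\rho_0\Gamma_1\rho_1\cdots$ in which $\Gamma_0=\Phi^\epsilon$ and $\rho_n$ is an instance with conclusion $\Gamma_n$ and premise $\Gamma_{n+1}$.

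**Lemma 1.** *In each sequent on a path, the $k$-strings form a prefix-free set and have length at most $N+1$. Hence only finitely many instances occur on paths. Moreover, $\mathsf{Compress}$ preserves the order of $k$-strings, and every infinite path has infinitely many reduced sequents.*

*Proof.* Prefix-freeness survives resets and the replacement of each string $t$ by $t0$, $t1$ or both. Consider $\mathsf{Compress}_k^{rb}$ and two $k$-strings $q0x$ and $q1y$. Since $q\neq r$, a deleted digit either lies in $q$ and is deleted from both strings, or lies in $x$ or $y$. So the strings remain incomparable under $\sqsubseteq$ and keep their order.

A reduced sequent has at most $N$ members, so there are at most $N-1$ strings $r$ such that both $r0$ and $r1$ occur at position $k$. As $\mathsf{Compress}$ does not apply, each digit of a $k$-string, except possibly its first 1, immediately follows such an $r$. Its length is therefore at most $N$. Only logical rules lengthen strings. They apply to reduced sequents and produce lengths at most $N+1$.

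Finally, $\mathsf{Resolve}$ and $\mathsf{Compress}$ make a sequent smaller, so they cannot be applied forever. ∎

Every member of a premise has at least one *parent* in the conclusion: the principal formula that produces it, or the formula from which it is carried over. Under $\mathsf R_\Box$, the formula $\Diamond\psi^\tau$ is a parent of $\psi^\tau$. The formula $\varphi^\tau$ removed by $\mathsf{Resolve}$ is not a parent; we say that it *jumps* to $\varphi^\sigma$.

A *thread* is a sequence of members $a_n\in\Gamma_n$, for $n$ in an interval, such that $a_n$ is a parent of $a_{n+1}$ or jumps to it. It is *direct* if it has no jumps. It *unfolds $h$* when it passes from a principal fixpoint formula of priority $h$ to its unfolding. It is a *ν-thread* if it unfolds some priority infinitely often and the least such priority is even.

(Since sequents are sets, a logical rule may keep its principal formula as a side formula. A thread then records which role it follows. Our completeness proof never uses such instances.)

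By inspection of the rules, the $k$-string of a thread changes only in four ways:

- It is reset to a string of zeros when the thread unfolds a priority below $k$.
- At an $\mathsf R_\nu$ of priority $k$ it gains a digit, which is 1 if the thread unfolds $k$ and 0 otherwise.
- It loses a digit at $\mathsf{Compress}_k^{rb}$ if it extends $rb$.
- It may be replaced at a jump.

### 3.2 Successful paths

**Lemma 2.** *An infinite path that carries a ν-thread is successful.*

*Proof.* Let $h$ be the least priority that the thread unfolds infinitely often. Eventually no position up to $h$ is reset, and the value of the $h$-string rises infinitely often. So there is a least position $k\le h$ at which the value is not eventually constant. Let $t_n$ be the $k$-string of the thread.

A jump raises the value at the first position where the two annotations differ. Once the values below position $k$ are constant, a jump therefore cannot lower $[t_n]$. Thus, for large $n$,

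$$[t_n]\ \text{decreases only when a 1 is deleted from } t_n. \tag{$*$}$$

There are finitely many values and $[t_n]$ is not eventually constant, so it decreases infinitely often. Choose a shortest $u$ such that $\mathsf{Compress}_k^{u1}$ deletes a digit of $t_n$ for infinitely many $n$.

Let $u_n$ consist of the first $|u|$ digits of $t_n000\cdots$. For large $n$, no 1 is deleted among these digits, and deleting a later digit does not affect them. By $(*)$, the sequence $u_n$ is eventually non-decreasing. It equals $u$ infinitely often, so $u_n=u$ for all large $n$.

By the side condition of $\mathsf{Compress}$ we can write $u=s0\cdots0$, where $s$ ends in 1. For large $n$ we have $s\sqsubseteq t_n$, so $s$ occurs at position $k$. Suppose that $\mathsf{Compress}_k^{rb}$ with $r\sqsubset s$ is applied at a large $n$. Then $rb\sqsubseteq s\sqsubseteq t_n$. The case $b=1$ is excluded because $|r|<|u|$. If $b=0$, the deletion moves the next 1 of $s$ one place to the left, so $u_{n+1}>u_n$, which is also excluded. Hence $(k,s)$ is preserved on a tail, and it progresses at each $\mathsf{Compress}_k^{u1}$. ∎

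*Remark 1.* We allow $k<h$ because a jump can lower the $h$-string in exchange for a gain at an earlier position. The corresponding argument in the appendix of [1] stays at position $h$ and does not discuss this case.

**Lemma 3.** *Every successful path carries a ν-thread.*

*Proof.* We use König's lemma in the following form. If sets $Z_n\subseteq\Gamma_n$ are non-empty infinitely often and $Z_n$ contains all parents of members of $Z_{n+1}$, then an infinite direct thread runs through them.

Pass to a tail on which $(k,s)$ is preserved and progresses infinitely often. By the side condition of $\mathsf{Compress}$, the string $s$ contains a 1. Let $X_n$ be the non-empty set of members of $\Gamma_n$ whose $k$-string extends $s$. We check that a parent of a member of $X_{n+1}$, with $k$-string $t$, lies in $X_n$.

- The string $t$ is not reset, since $s$ contains a 1.
- If $t$ gains a digit, then $s\sqsubseteq t$ or $t\sqsubset s$. The latter contradicts prefix-freeness, because $s$ occurs in $\Gamma_n$.
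- If $t$ loses a digit by $\mathsf{Compress}_k^{rb}$, then $r$ and $s$ are both prefixes of the result. As $r\sqsubset s$ is forbidden, $s\sqsubseteq r\sqsubseteq t$.

Hence there are infinite direct threads inside the sets $X_n$. Among them, with any starting point, choose one whose $k$-strings $t_n$ have the least $\limsup\,[t_n]$. It is never reset at position $k$, so it unfolds no priority below $k$. It remains to show that it unfolds $k$ infinitely often.

Suppose not. Then only finitely many 1s are appended to $t_n$, and so only finitely many are deleted. Pass to a tail where neither happens, and put

$$Y_n=\{a\in X_n : \text{the $k$-string of $a$ has value less than } [t_n]\}.$$

Parents of members of $Y_{n+1}$ lie in $Y_n$. Indeed, $\mathsf{Compress}$ preserves the order of strings, while any other step keeps $[t_n]$ fixed and lowers no value from parent to child within the sets $X_n$.

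Now consider a progress step $\mathsf{Compress}_k^{u1}$, with $u\in s0^*$. The string $t_n$ does not extend $u$, as it would lose a 1. It is not a prefix of $u$, by prefix-freeness. Since it extends $s$, it has a 1 where it first differs from $u$. So the formulas affected by this step lie in $Y_n$.

König's lemma gives an infinite direct thread inside the sets $Y_n$. There are only finitely many values, so its $\limsup$ is strictly smaller than that of $[t_n]$. This is a contradiction. ∎

## 4 BT proofs

### 4.1 Closing cycles

A finite path $\Gamma_0\rho_0\cdots\Gamma_n$ *ends in a repeat* if there are $i<j<n$ such that $\Gamma_j=\Gamma_n$ is reduced,

$$\{\rho_i,\dots,\rho_{j-1}\}=\{\rho_j,\dots,\rho_{n-1}\},$$

and this set is good.

**Lemma 4.**

1. *Every successful path has an initial segment that ends in a repeat.*
2. *If every branch of a finite tree of instances with root $\Phi^\epsilon$ ends in an axiom or a repeat, then $\Phi^\epsilon$ has a BT proof.*

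*Proof.* (1) By Lemma 1, the set $G$ of instances occurring infinitely often is good, and some reduced sequent occurs infinitely often. Take $i$ so large that only members of $G$ occur from $i$ on. Then take $j$, and after it $n$, at occurrences of that sequent late enough for both segments to exhaust $G$.

(2) For each repeat leaf $l$, insert a $\mathsf D$-node $c(l)$ at stage $j$ of its branch and discharge $l$ there. Let $o(l)$ be the node at stage $i$. If $v$ is a descendant of $u$, let $I(u,v)$ be the set of instances applied on the way from $u$ to $v$, excluding $v$ itself. Thus $I(o(l),c(l))=I(c(l),l)$, and this set is good.

Let $S$ be strongly connected. Among its discharged leaves choose $l$ such that $o=o(l)$ is closest to the root. We follow edges in $S$ starting from $l$, and claim that we stay among the descendants of $o$ and that $I(o,v)$ never shrinks. For tree edges this is clear. At a back edge from $l'$, the choice of $l$ places $o(l')$ between $o$ and $c(l')$. Hence

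$$I(c(l'),l')=I(o(l'),c(l'))\subseteq I(o,c(l')),$$

and so $I(o,l')=I(o,c(l'))$.

By strong connectedness, $I(o,v)$ is the same set for all $v\in S$, namely $G=I(o,l)=I(c(l),l)$. An instance applied in $S$ belongs to $I(o,v)$ for the next node $v$ of $S$, so it belongs to $G$. Conversely, $S$ contains the tree path from $c(l)$ to $l$, because back edges lead only to ancestors. So the instances applied in $S$ are exactly those of $G$. The $\mathsf D$-nodes and discharged leaves of $S$ contribute no further sequents, and therefore $S$ is good. ∎

### 4.2 Soundness and Completeness

**Theorem** (Soundness and Completeness [1]). *For every finite non-empty set $\Phi$ of formulas, guarded or not, the following are equivalent:*

1. *$\bigvee\Phi$ is valid;*
2. *$\Phi^\epsilon$ has a BT proof;*
3. *$\Phi^\epsilon$ has a BT$^\infty$ proof.*

*Proof.* **(2) ⇒ (3).** Unfold the back edges and omit the $\mathsf D$-nodes. An infinite branch of the result comes from an infinite walk in the finite graph. The nodes that this walk visits infinitely often form a strongly connected set. This set is good, so the branch is successful.

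**(3) ⇒ (1).** Suppose that all formulas of $\Phi$ are false at a world $w_0$, and let $f$ be the positional strategy given by the Fact. We choose a branch of the proof and worlds $w_n$ such that all formulas of $\Gamma_n$ are false at $w_n$. At $\mathsf R_\land$ we take the conjunct chosen by $f$. At $\mathsf R_\Box$ we move to the successor chosen by $f$ for the principal formula. Otherwise we take the only premise and keep the world.

No axiom is reached, so the branch is infinite, and by Lemma 3 it carries a ν-thread. Pair the formulas of this thread with the worlds $w_n$, and omit the steps at which the formula is merely carried over or jumps. The result is a play that starts at a false formula, follows $f$, and is won by Verifier. This is impossible.

**(1) ⇒ (2).** Define the *closable* finite paths inductively. A path is closable if it ends in a repeat, or if some instance applies to its last sequent and all extensions by a premise of that instance are closable. The second clause includes the axioms. If the path consisting of $\Phi^\epsilon$ alone is closable, Lemma 4(2) gives a BT proof. We assume that it is not closable and build a countermodel.

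Call a path *open* if none of its finite initial segments, including the path itself if finite, is closable. The definition gives (a) below, and Lemmas 2 and 4(1) give (b).

- (a) A finite open path has an open extension by any instance that applies to its last sequent. In particular, no axiom applies to that sequent.
- (b) An infinite open path carries no ν-thread.

*Blocks.* Call literals, constants and formulas $\Box\chi,\Diamond\chi$ *basic*. Given a finite open path $\alpha$, use (a) to continue it as follows. Apply $\mathsf{Resolve}$ and $\mathsf{Compress}$ when required. At a reduced sequent, decompose or unfold a non-basic formula that has been principal least recently, and stop if there is none. This finite or infinite continuation, beginning with the last sequent of $\alpha$, is the *block* of $\alpha$.

Within a block, a thread can stay on its formula, jumping if necessary, for as long as that formula is not principal. Basic formulas therefore persist. Every non-basic formula eventually becomes principal.

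Consider the finite threads in the block that start in its first sequent and end on a modal formula. The *summary* of such a thread consists of its first member, the least priority it unfolds (or $\infty$), and its last formula without annotation. There are finitely many summaries, and prolonging a thread does not change its summary. So we can choose a reduced sequent of the block, its *exit*, such that every summary belongs to a thread ending there.

For each $\Box\chi$ in the exit, let $\alpha_\chi$ be the path that follows $\alpha$ and its block up to the exit and then applies $\mathsf R_\Box$ to $\Box\chi$, with all diamond formulas in $\Diamond\Gamma$. It is open by (a).

*The model.* The worlds are the path $\Phi^\epsilon$ and the paths obtained from it by iterating this construction. The successors of $\alpha$ are the paths $\alpha_\chi$. Make $p$ true at $\alpha$ iff $\bar p$ appears in the block of $\alpha$. By persistence and (a), a block contains neither $\top$ nor both $p$ and $\bar p$. So every literal or constant in the block of $\alpha$ is false at $\alpha$.

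*Falsifier's strategy.* Let $\varphi\in\Phi$, and start the evaluation game at $\varphi$ and the world $\Phi^\epsilon$. While the play is at a world $\alpha$, Falsifier maintains a thread in the block of $\alpha$, from its first sequent to the current formula.

- At a non-basic formula, he prolongs the thread until that formula is principal. The thread then follows Verifier's disjunct, or the unfolding, or the conjunct taken in the block. In the last case he plays that conjunct.
- At a literal or constant he has won.
- At a modal formula, he replaces the thread in this block by one with the same summary that ends at the exit. At $\Box\chi$ he then moves to $\alpha_\chi$. At $\Diamond\chi$, Verifier either is stuck or chooses a successor. Whenever a move is made, the thread continues through $\mathsf R_\Box$ to $\chi$ in the first sequent of the next block.

Consider an infinite play. If it eventually stays at one world, the thread in that block is infinite and unfolds the same priorities as the rest of the play. Otherwise the worlds visited extend one another, and the replacement threads join to a thread on their union. In each block, this thread unfolds the same least priority as the play does at that world.

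In both cases we have a thread on an infinite open path for which the least priority unfolded infinitely often is the same as in the play. By (b), this priority is odd, so Falsifier wins. By the Fact, every $\varphi\in\Phi$ is false at the world $\Phi^\epsilon$, and $\bigvee\Phi$ is not valid. ∎

## 5 Conclusions and Future Work

The correctness of BT rests on two properties of its annotations: they are bounded, and in the absence of resets and losing jumps only the deletion of a 1 lowers their value. The determinization in [1] explains how the rules were found, but it is not needed to verify them. We have not reproved the results of [1] on automata or its bound on the height of proofs.

Lemmas 2 and 3 use only the way annotations pass from parents to children, and Lemma 4 uses little more than the finiteness of the set of instances. It would be natural to try the same arguments for other cyclic calculi annotated with binary strings.
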